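# On the Exact Sensing Degrees of Freedom of Gaussian Signalling in Integrated Sensing and Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In integrated sensing and communications (ISAC), a capacity-achieving Gaussian waveform senses less accurately than a deterministic waveform of the same covariance. For $K$ real parameters, blocks of $T$ symbols and a covariance of rank $r$, Xiong *et al.* bounded this loss by $\min\{K,r\}$ sensing degrees of freedom (DoFs). We prove that the sharp constant is

$$\ell=\min\{(K+1)/2,\ r\}.$$

If $T>\ell$, Gaussian signalling multiplies the averaged Bayesian Cramér–Rao bound (CRB) by at most $T/(T-\ell)$ at every signal-to-noise ratio (SNR). No smaller factor holds for all sensing models, and no finite factor does if $T\le\ell$.

We then consider the minimum mean-squared error (MMSE) itself, for smooth, identifiable, nonsingular models with a smooth compactly supported prior. Its worst-case high-SNR factor is also $T/(T-\ell)$ if $T>r$ or $2T\ge K+3$, and is infinite otherwise. Under the same condition, every such model with one sensing antenna loses between $K/2$ and $(K+1)/2$ DoFs. Finally, if $\ell<T\le r$, no input distribution of the same covariance, chosen before the sensing model, reduces the worst-case CRB factor by more than a factor $r/(r-\ell)$.

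**Index Terms.** Integrated sensing and communications, deterministic-random tradeoff, sensing degrees of freedom, Cramér–Rao bound, Wishart matrices.

## I. Introduction

### A. Background and Related Works

An ISAC transmitter uses one waveform both to carry data and to probe its surroundings. In the Gaussian model of Xiong, Liu, Cui, Yuan, Han and Caire [1], the sensing receiver knows the transmitted block $X$ and observes

$$Y=g(\eta)X+\sigma Z, \tag{1}$$

from which it estimates $\eta\in\mathbb R^K$. At the communication-optimal corner $P_{\rm CS}$ of the CRB-rate region, $X$ is Gaussian, and the fluctuation of its sample covariance raises the averaged CRB. One of the two theorems of [1] bounds this increase by the factor

$$\frac{T}{T-\min\{K,r\}},\qquad T>\min\{K,r\}. \tag{2}$$

In effect, at most $\min\{K,r\}$ of the $T$ observations are lost. The overview [2] gives the same constant, and [3] obtains it for sensing mutual information.

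Later work has sharpened the theory for long blocks. Khan [4] determines the CRB-rate boundary up to order $1/T$ for a given regular cost. Yılmaz *et al.* [5] find the exact rate-MSE tradeoff when the parameter stays fixed over a long codeword, and point out that the Bayesian CRB is generally not attainable. Two questions remain at fixed $T$. How far can (2) be improved? Does a bound of this form hold for the error of an actual estimator?

The closest calculations concern random compression. Pakrooh *et al.* [6] derive the law of the compressed information matrix, taken to be a complex Hermitian Gram matrix. For real parameters, the Fisher information is proportional to the real part of such a matrix, and its normalized law depends on the model. If the underlying complex covariance happens to be real, this real part is a real Wishart matrix with twice as many samples. That doubling is classical in adaptive array processing [7]. In general the real and imaginary parts of the samples are dependent, and the Wishart calculation does not apply. Ramasamy *et al.* [8] treat nonlinear compressive estimation under approximate isometry conditions, which we do not assume.

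### B. Contribution of This Paper

We answer both questions for all $K$, $r$ and $T$. The MMSE statements concern the regular models defined in Section II.

- We bound the expected inverse Gram matrix of the complex Gaussian image of an arbitrary real subspace. The dependence between real and imaginary parts never makes it exceed the real Wishart value.
- We replace $\min\{K,r\}$ in (2) by $\ell$, and construct models showing that no further improvement is possible. We also determine the smallest possible loss, which is $1/r$.
- We determine the exact worst-case DoF of the high-SNR MMSE. It equals that of the CRB except when $2T=K+2\le 2r$. There the CRB guarantees half a DoF, but ambiguities caused by the random waveform can make the true DoF arbitrarily small.
- Adapting an idea from randomized sketching [9], we show that for $\ell<T\le r$ Gaussian signalling is within a factor $r/(r-\ell)$ of the best worst-case CRB factor of any model-independent signalling with the same covariance.

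Section II gives the model, and Section III states the results. Sections IV to VI interpret and illustrate them, and Section VII concludes. The proofs are in the Appendices.

### Notations

Complex vector and matrix spaces are treated as real Euclidean spaces, with $\langle U,V\rangle={\rm Re}\,{\rm tr}(UV^{\rm H})$ and norm $\|\cdot\|$. Spans and dimensions are real unless stated otherwise. Elements of $\mathbb C^r$ are row vectors, with standard complex basis $e_1,\dots,e_r$. We write $t_+=\max\{t,0\}$, and set ${\rm tr}\,F^{-1}=\infty$ for singular $F\succeq0$.

We use three standard facts.

- $\mathbb E[1/\chi_n^2]=1/(n-2)$ for $n>2$, and it is infinite otherwise.
- A standard real $k\times k$ Wishart matrix with $n>k+1$ samples has expected inverse $I/(n-k-1)$.
- A standard complex $r\times r$ Wishart matrix with $T>r$ samples has expected inverse $I/(T-r)$.

## II. System Model and Performance Metrics

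### A. System Model

In (1), $X\in\mathbb C^{M\times T}$, the entries of $Z$ are i.i.d. $\mathcal{CN}(0,1)$, and $\eta,X,Z$ are independent. We fix the covariance

$$T^{-1}\mathbb E[XX^{\rm H}]=AA^{\rm H},\qquad A\in\mathbb C^{M\times r},\quad {\rm rank}\,A=r\ge1.$$

*Gaussian signalling* means $X=AD$, where $D\in\mathbb C^{r\times T}$ has i.i.d. $\mathcal{CN}(0,1)$ entries. For a given communication channel, this is the signalling at $P_{\rm CS}$ when $AA^{\rm H}$ is the water-filling covariance [1, Sec. III-C].

The *reference waveform* is $X_0=\sqrt T A$. Sensing performance depends on a waveform only through $XX^{\rm H}$. For $T\ge r$, therefore, $X_0$ performs exactly as semi-unitary signalling of the same covariance. For $T<r$ it is an equal-energy benchmark, as in [1].

A *model* consists of a number $N_{\rm s}$ of sensing antennas, an injective $C^1$ map $g:\mathbb R^K\to\mathbb C^{N_{\rm s}\times M}$, and a prior density $p$ with finite Fisher information $J_{\rm P}$. Define

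$$F(\eta,X)_{jk}=2\langle\partial_jg(\eta)X,\partial_kg(\eta)X\rangle,\qquad F(X)=\mathbb E_\eta F(\eta,X).$$

We require $F(X_0)$ to be finite and nonsingular. Only $h=gA$ affects the observations, and any $h$ is realized by taking $g=hA^\dagger$, where $A^\dagger$ is the pseudoinverse.

A model is *linear* if $g$ is real-linear. It is *regular* if

- $g$ is $C^2$;
- $\sqrt p$ is $C^1$ and has compact support $\Theta$;
- $h$ is injective on $\Theta$, and its derivative is injective at every point of $\Theta$.

### B. Sensing Performance Metrics

The Bayesian information matrix is $J(X)=\sigma^{-2}F(X)+J_{\rm P}$. The Miller–Chang type CRB of [1] is $\mathbb E\,{\rm tr}\,J(X)^{-1}$, and the sensing DoF is

$$\nu_{\rm s}=\lim_{\sigma\to0}\frac{T\,{\rm tr}\,J(X_0)^{-1}}{\mathbb E\,{\rm tr}\,J(X)^{-1}}=\frac{T\,{\rm tr}\,F(X_0)^{-1}}{\mathbb E\,{\rm tr}\,F(X)^{-1}}. \tag{3}$$

The second equality follows from monotone convergence.

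To measure the actual error, let ${\rm mmse}_j(X)=\mathbb E(\eta_j-\mathbb E[\eta_j\mid Y,X])^2$, averaged over the waveform too, and let ${\rm mmse}=\sum_j{\rm mmse}_j$. The counterpart of (3) is

$$\nu_{\rm mse}=\liminf_{\sigma\to0}\frac{T\,{\rm mmse}(X_0)}{{\rm mmse}(X)}. \tag{4}$$

In extrema over models, $K$, $T$ and $A$ are fixed, while $N_{\rm s}$, $g$ and $p$ vary.

## III. Main Results

### A. The Structure of Gaussian Information Matrices

At each parameter value, the derivatives of one antenna's response span a real subspace $V\subseteq\mathbb C^r$. Let $G_V$ be the symmetric operator on $V$ defined by $\langle u,G_Vv\rangle=\langle uD,vD\rangle$. Its law depends on the position of $V$ relative to $iV$. Its expected inverse nevertheless lies in a narrow range.

**Proposition 1 (Gaussian Image of a Real Subspace).** *Let $D$ have i.i.d. $\mathcal{CN}(0,1)$ entries, let $\dim V=k\ge1$, and let $T>(k+1)/2$. Then $G_V$ is almost surely invertible, and*

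$$\frac{I}{T-k/2}\ \preceq\ \mathbb E\,G_V^{-1}\ \preceq\ \frac{I}{T-(k+1)/2}. \tag{5}$$

*Proof (sketch).* The normal form of $\langle iu,v\rangle$ on $V$ reduces the problem to two Gaussian vectors with skew-symmetric cross-covariance. Integration by parts gives the identity for independent vectors plus one extra term. A reflection shows that this term has a favourable sign. Appendix A gives the full proof. ∎

### B. The CRB at Point $P_{\rm CS}$

**Theorem 1 (Exact Range of the Sensing DoF).** *Consider Gaussian signalling, and let $\ell=\min\{(K+1)/2,r\}$.*

1. *If $T>\ell$, then for every model and every $\sigma>0$,*

$$\mathbb E\,J(X)^{-1}\preceq\frac{T}{T-\ell}\,J(X_0)^{-1}. \tag{6}$$

2. *For every $T\ge1$,*

$$\inf_{\rm models}\nu_{\rm s}=(T-\ell)_+,\qquad \max_{\rm models}\nu_{\rm s}=T-\frac1r. \tag{7}$$

*Both extrema are unchanged if only regular linear models are allowed.*

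*Proof.* See Appendix B. ∎

Scaling $g$ is equivalent to changing $\sigma$. Hence the factor in (6) is best possible at every fixed noise level, even for the traces, and no finite factor exists when $T\le\ell$. The constant $\ell$ is strictly smaller than $\min\{K,r\}$ exactly when $2\le K\le2r-2$.

### C. The MMSE at Point $P_{\rm CS}$

An upper bound on a CRB gives no guarantee for any estimator. We show that the factor in (6) holds for the high-SNR MMSE of all regular models exactly when

$$T>r\quad\text{or}\quad 2T\ge K+3. \tag{8}$$

Note that (8) implies $T>\ell$.

**Theorem 2 (Exact Worst-Case DoF of the MMSE).** *Consider Gaussian signalling.*

1. *If (8) holds, then for every regular model and every $j$,*

$$\lim_{\sigma\to0}\frac{{\rm mmse}_j(X)}{\sigma^2}=\mathbb E\,[F(\eta,X)^{-1}]_{jj}\le\frac{T}{T-\ell}\lim_{\sigma\to0}\frac{{\rm mmse}_j(X_0)}{\sigma^2}. \tag{9}$$

*Maximum-likelihood estimation over $\Theta$ attains the first limit.*

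2. *Suppose that $K\le2r-2$ and $d=2T-K\in\{1,2\}$. There are regular models with $N_{\rm s}=1$, indexed by $\delta\in(0,1]$, whose priors and information matrices on $\Theta$ do not depend on $\delta$, such that*

$$\lim_{\sigma\to0}\frac{{\rm mmse}(X_0)}{\sigma^2}=\frac K{2T},\qquad {\rm mmse}(X)\ge c\Big(\frac\sigma\delta\Big)^{d}\quad(0<\sigma\le\delta). \tag{10}$$

*Here $c>0$ depends only on $K$ and $T$.*

3. *The infimum of $\nu_{\rm mse}$ over regular models is $T-\ell$ if (8) holds, and $0$ otherwise.*

*Proof.* See Appendix C. ∎

With one sensing antenna, every regular model is within half a DoF of the worst case.

**Corollary 1 (One Sensing Antenna).** *Under Gaussian signalling and (8), every regular model with $N_{\rm s}=1$ satisfies*

$$\frac K2\le T-\nu_{\rm mse}\le\frac{K+1}2.$$

*Proof.* The range $V$ of $h'(\eta)$ has dimension $K$. Thus $K\le2r$, and (8) gives $T>(K+1)/2$. In an orthonormal basis of $V$, the derivative is an invertible matrix $L$, and

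$$F(\eta,X)=2L^{\rm T}G_VL,\qquad F(\eta,X_0)=2TL^{\rm T}L.$$

Apply (5) and average over $\eta$. Then use the equality in (9), which Appendix C proves for $X_0$ as well. ∎

### D. A Lower Bound for Arbitrary Signalling

**Proposition 2 (Model-Independent Signalling).** *Let $\ell<T\le r$, and let $X\in\mathbb C^{M\times T}$ have any distribution with $\mathbb E[XX^{\rm H}]=TAA^{\rm H}$. There is a regular linear model with $N_{\rm s}=1$ for which*

$$\nu_{\rm mse}\le\nu_{\rm s}\le\frac{r}{r-\ell}\,(T-\ell). \tag{11}$$

*Proof.* See Appendix D. ∎

At $T=r$, semi-unitary signalling gives equality in (11). The proposition is a counterpart of the theorem of Epperly and Webber [9] that random orthonormal embeddings are minimax for sketched least squares.

## IV. Discussions

### A. The Origin of the Factor of Two

The proof of (2) compares the information matrix with $K\times K$ complex Wishart matrices. It thereby charges one complex observation for each real parameter. The equality condition given for $K\le r$ in [1, Cor. 5] is $r_1+r_2=1$, where $r_1$ and $r_2$ are the ranks of two Choi matrices. For real $\eta$ these matrices are complex conjugates, so $r_1=r_2$ and that condition cannot hold.

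Counting $2T$ real observations suggests the constant $(K+1)/2$, but their dependence can increase the fluctuation of $G_V$. For example, ${\rm tr}\,G_V$ has variance $2T$ for $V={\rm span}\{e_1,e_2\}$ and variance $4T$ for $V={\rm span}\{e_1,ie_1\}$. The real Wishart matrix is therefore not the worst case for every convex function of $G_V$. Proposition 1 shows that it is the worst case for the inverse.

### B. Local Errors and Ambiguities

The CRB detects waveforms that nearly annihilate a tangent direction of the model, and such directions form a $(K-1)$-dimensional family. A waveform can also nearly annihilate a difference $g(\theta)-g(\eta)$ between distant points. For fixed $\eta$, these differences form a $K$-dimensional family.

This extra dimension explains the exceptional case $2T=K+2\le2r$. For the models in (10), Theorem 1 shows that the CRB is at most $K\sigma^2$, while the MMSE is at least $c\sigma^2/\delta^2$. When $2T=K+1$ and $K\le 2r-2$, the MMSE of these models decays no faster than $\sigma$.

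### C. The Deterministic-Random Tradeoff for Short Blocks

Suppose that the covariance is prescribed, that $\ell<T\le r$ with $\ell\ll r$, and that the waveform must serve a sensing task specified later. By Theorem 1 and Proposition 2, even giving up the entire communication rate improves the worst-case value of $\nu_{\rm s}$ by at most a factor $r/(r-\ell)\approx1$. This covers constant-modulus symbols and shaped constellations. It does not restrict waveforms designed for one known model.

## V. Case Study

### A. Target Angle Estimation

Let $N_{\rm s}=1$ and $h(\eta)=\alpha u(\vartheta)$, where $\vartheta$ is the angle, $\alpha$ is an unknown complex gain, and $u(\vartheta)\in\mathbb C^r$ is the precoded steering vector. Thus $K=3$. Assume that the model is regular, which requires $r\ge2$ and $\alpha\neq0$ on $\Theta$. Let $T\ge3$, so that (8) holds.

Let $u_\perp$ be the component of $u'(\vartheta)$ orthogonal to $\mathbb Cu(\vartheta)$. Then $u_\perp D$ is independent of $uD$, and given $\eta$,

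$$\frac1{[F(\eta,X)^{-1}]_{\vartheta\vartheta}}=2|\alpha|^2{\rm dist}^2(u_\perp D,\mathbb C\,uD)\ \sim\ |\alpha|^2\|u_\perp\|^2\chi^2_{2T-2}.$$

For $X_0$ the corresponding value is $2T|\alpha|^2\|u_\perp\|^2$. By Theorem 2, Gaussian signalling multiplies the high-SNR angle MMSE by exactly $T/(T-2)$.

This standard task therefore attains the worst-case loss $\ell=2$ in its angle coordinate. For a circularly symmetric gain independent of the angle, the Bayesian CRB of the angle loses at most one DoF [1, Sec. V-A]. It understates the true loss because averaging over $\alpha$ removes the coupling between angle and gain.

### B. Target Response Matrix Estimation

For an unrestricted complex response and $r=M<T$, we have $K=2N_{\rm s}M$ and $\ell=M$. This agrees with the loss computed in [1, Sec. V-B], which lies in the range where the two bounds coincide.

If instead $N_{\rm s}=1$, $A=I_M$ and the response is known to be real, then $K=M$. In that case $F(X)$ is a real Wishart matrix with $2T$ samples, and $\nu_{\rm s}=(T-(M+1)/2)_+$ exactly.

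## VI. Numerical Results

Table I evaluates the formulas above. Each entry is a worst-case factor relative to $X_0$. The last column is the lower bound of Proposition 2 on the CRB factor, rounded down. A dash means that the corresponding result does not apply.

**Table I. Worst-case factors**

| $(K,r,T)$ | Bound (2) | Gaussian CRB, exact | Gaussian high-SNR MMSE, exact | Any signalling, at least |
|---|---|---|---|---|
| $(2,2,2)$ | – | $4$ | $\infty$ | $1$ |
| $(3,10,3)$ | – | $3$ | $3$ | $2.4$ |
| $(3,10,4)$ | $4$ | $2$ | $2$ | $1.6$ |
| $(12,64,7)$ | – | $14$ | $\infty$ | $12.57$ |
| $(12,64,8)$ | – | $16/3$ | $16/3$ | $4.79$ |
| $(12,64,13)$ | $13$ | $2$ | $2$ | $1.79$ |
| $(32,4,16)$ | $4/3$ | $4/3$ | $4/3$ | – |

## VII. Conclusions

The worst-case sensing DoF of Gaussian signalling is exactly $(T-\ell)_+$, with $\ell=\min\{(K+1)/2,r\}$. For regular models the high-SNR MMSE has the same worst-case DoF, except when $2T=K+2\le2r$, where it is zero. For $\ell<T<r$, we have determined the best worst-case value of $\nu_{\rm s}$ over all input distributions of a given covariance up to a factor $r/(r-\ell)$. We leave its exact value open.

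## Appendix A: Proof of Proposition 1

We begin with two vectors. The proof uses Gaussian integration by parts, as in the Stein–Haff identity [10], and a sign-flip argument like that behind the first Griffiths inequality.

**Lemma 1.** *Let $m\ge4$. Let $x,y\in\mathbb R^m$ be jointly Gaussian, each $\mathcal N(0,I)$, with skew-symmetric $B=\mathbb E[yx^{\rm T}]$. Then $S={\rm dist}^2(y,\mathbb Rx)$ satisfies*

$$\frac1{m-2}\le\mathbb E\frac1S\le\frac1{m-3}.$$

*Proof.* The lower bound follows from $S\le\|y\|^2$. For the upper bound we may assume that all singular values of $B$ are less than one. Indeed, we can replace $y$ by $\rho y+\sqrt{1-\rho^2}\,y'$, with $y'$ an independent standard normal vector, and apply Fatou's lemma as $\rho\uparrow1$.

*1) Integration by parts.* Put $\beta=x^{\rm T}y/\|x\|^2$ and $n=y-\beta x$, so that $S=\|n\|^2$. For $x\ne0$,

$${\rm div}_y\,n=m-1,\qquad \nabla_yS=2n,\qquad \nabla_xS=-2\beta n,$$

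$$\frac{\partial n_t}{\partial x_s}=-\beta\delta_{ts}-\frac{x_t(y_s-2\beta x_s)}{\|x\|^2}.$$

Let $\phi(S)=1/(S+\varepsilon)$ with $\varepsilon>0$. The field $f=\phi(S)n$ is bounded. It is smooth outside $\{x=0\}$, a subspace of codimension at least four. Its derivatives are bounded by $C_\varepsilon(1+\|y\|/\|x\|)$, which is integrable. Gaussian integration by parts therefore gives

$$\mathbb E[y_tf_t]=\mathbb E\frac{\partial f_t}{\partial y_t}+\sum_sB_{ts}\,\mathbb E\frac{\partial f_t}{\partial x_s}.$$

Sum over $t$. Skew-symmetry gives ${\rm tr}\,B=n^{\rm T}Bn=x^{\rm T}Bx=0$ and $-x^{\rm T}By=y^{\rm T}Bx$. Hence

$$\mathbb E[S\phi(S)]=\mathbb E[(m-1)\phi(S)+2S\phi'(S)]+\mathbb E\Big[\frac{\phi(S)}{\|x\|^2}\,y^{\rm T}Bx\Big]. \tag{12}$$

*2) The sign of the last term.* Choose orthonormal coordinates in which $B$ is a direct sum of a zero matrix and blocks

$$\lambda_j\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad 0\le\lambda_j<1.$$

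Then $y^{\rm T}Bx=\sum_j\lambda_j\omega_j$, where $\omega_j=x_{2j-1}y_{2j}-x_{2j}y_{2j-1}$. The coordinates of different blocks are independent. Those of block $j$, denoted by $x^{(j)}$ and $y^{(j)}$, have density proportional to

$$\exp\Big(-\frac{\|x^{(j)}\|^2+\|y^{(j)}\|^2-2\lambda_j\omega_j}{2(1-\lambda_j^2)}\Big).$$

Changing the signs of both $x_{2j}$ and $y_{2j}$ reverses $\omega_j$. It preserves Lebesgue measure, the other blocks, $\|x\|$, $\|y\|$ and $x^{\rm T}y$. It therefore preserves $w=\phi(S)/\|x\|^2\ge0$. Pairing each point with its reflection gives

$$\mathbb E[w\,\omega_j]=\mathbb E\Big[w\,\omega_j\tanh\frac{\lambda_j\omega_j}{1-\lambda_j^2}\Big]\ge0.$$

Thus the last term of (12) is nonnegative.

Since $S\phi(S)\le1$ and $S\phi'(S)\ge-\phi(S)$, equation (12) yields $1\ge(m-3)\mathbb E\phi(S)$. Let $\varepsilon\downarrow0$. ∎

We now prove the proposition. Put the skew-symmetric form $\langle iu,v\rangle$ on $V$ into orthogonal normal form. This gives an orthonormal basis of $V$, divided into blocks of size one or two, such that $uv^{\rm H}=0$ whenever $u$ and $v$ lie in different blocks. The images of different blocks under $D$ are then independent.

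For a basis vector $v$, let $d_v$ be the distance from $vD$ to the span of the images of all the other basis vectors. Condition on the images of the blocks that do not contain $v$. Let $E\subseteq\mathbb C^T$ be the orthogonal complement of their span, and let $m=\dim E$.

If $v$ forms a block by itself, then $m\ge2T-k+1$ and $2d_v^2\sim\chi^2_m$.

Suppose instead that its block is $\{u,v\}$. Then $m\ge2T-k+2\ge4$. Write $v=a\,iu+v'$, where $a$ is real and $v'u^{\rm H}=0$. The vectors $\sqrt2\,uD$ and $\sqrt2\,vD$ are standard normal in $\mathbb C^T\cong\mathbb R^{2T}$. Their cross-covariance is $a$ times the matrix of multiplication by $i$, which is skew-symmetric. Its compression to $E$ is also skew-symmetric. Lemma 1 thus applies to their projections onto $E$, with $S=2d_v^2$.

In both cases,

$$\mathbb E\,d_v^{-2}\le\frac2{2T-k-1}.$$

In particular, every $d_v$ is almost surely positive, so $G_V$ is almost surely invertible. The inequalities for $m$ are then equalities. The chi-squared formula and the lower bound of Lemma 1 now give $\mathbb E\,d_v^{-2}\ge2/(2T-k)$.

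The diagonal entries of $G_V^{-1}$ are the $d_v^{-2}$, so $G_V^{-1}$ is integrable. It remains to show that its expectation is diagonal. Consider changing the sign of one block, or replacing a block $(u,v)$ by $(v,-u)$. Both operations preserve all Hermitian products of the basis vectors, because $uv^{\rm H}$ is purely imaginary within a block. They therefore preserve the law of the matrix $G_V$. The first forces the entries of $\mathbb E\,G_V^{-1}$ between blocks to vanish. The second does the same for the off-diagonal entries within blocks. This proves (5). ∎

## Appendix B: Proof of Theorem 1

*1) The matrix inequality.* Let $T>\ell$. Every nonzero subspace $V\subseteq\mathbb C^r$ of dimension $k\le K$ satisfies

$$\mathbb E\,G_V^{-1}\preceq I/(T-\ell). \tag{13}$$

If $k\le2r-1$, this follows from Proposition 1, because $(k+1)/2\le\ell$. If $k=2r$, then $\ell=r$ and $G_V$ is multiplication by $DD^{\rm H}$, so it follows from the complex Wishart formula.

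The matrix $J=J(X)$ has the form

$$a^{\rm T}Ja=a^{\rm T}Pa+\int\|(L_\omega a)D\|^2\,\mu(d\omega), \tag{14}$$

with $P\succeq0$ and real-linear maps $L_\omega:\mathbb R^K\to\mathbb C^r$. Here $P=J_{\rm P}$, the index $\omega$ consists of a parameter value and an antenna, and $L_\omega$ is the derivative of the corresponding row of $h$. The measure $\mu$ is $2\sigma^{-2}$ times the product of the prior and counting measure.

Let $\bar J=\mathbb EJ=J(X_0)$. Fix $c\in\mathbb R^K$ and put $b=\bar J^{-1}c$. Let $G_\omega=G_V$ for $V={\rm range}\,L_\omega$, omitting indices with $L_\omega=0$. For every $a$, completing squares gives

$$\begin{aligned}
2a^{\rm T}c-a^{\rm T}Ja&=2a^{\rm T}Pb-a^{\rm T}Pa+\int\big(2T\langle L_\omega a,L_\omega b\rangle-\|(L_\omega a)D\|^2\big)\,d\mu\\
&\le b^{\rm T}Pb+T^2\int\langle L_\omega b,G_\omega^{-1}L_\omega b\rangle\,d\mu .
\end{aligned}$$

The last expression does not depend on $a$. By (13) and Tonelli's theorem, its expectation is at most

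$$b^{\rm T}Pb+\frac{T^2}{T-\ell}\int\|L_\omega b\|^2d\mu\le\frac T{T-\ell}\,b^{\rm T}\bar Jb=\frac T{T-\ell}\,c^{\rm T}\bar J^{-1}c.$$

Thus $\sup_a(2a^{\rm T}c-a^{\rm T}Ja)$ is almost surely finite. Applying this to a basis of vectors $c$ shows that $J$ is almost surely invertible. The supremum then equals $c^{\rm T}J^{-1}c$, and (6) follows. By (3), $\nu_{\rm s}\ge(T-\ell)_+$.

The argument used only (14) and the invertibility of $\bar J$. For regular models it therefore also gives

$$\mathbb E_XF(\eta,X)^{-1}\preceq\frac T{T-\ell}F(\eta,X_0)^{-1},\qquad \eta\in\Theta. \tag{15}$$

*2) The worst models.* Let $b_1,\dots,b_{2r-2}$ be the list $e_1,ie_1,\dots,e_{r-1},ie_{r-1}$. Almost surely, $b_1D,\dots,b_nD$ span a space of dimension $\min\{n,2T\}$. They are independent of $e_rD$.

Let $k=\min\{K,2r-1\}$, so that $\ell=(k+1)/2$. For $\tau>0$, let the first row of $h(\eta)$ be

$$\tau\eta_1e_r+\sum_{j=2}^k\eta_jb_{j-1}.$$

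For each $j>k$, add a row $\eta_je_1$. Use any prior satisfying the regularity condition. Then $F(X_0)=2T\,{\rm diag}(\tau^2,1,\dots,1)$. Also ${\rm tr}\,F(X)^{-1}\ge1/(\tau^2S)$, where

$$S=2\,{\rm dist}^2\big(e_rD,\ {\rm span}\{b_1D,\dots,b_{k-1}D\}\big)\sim\chi^2_{(2T-k+1)_+}$$

and $\chi^2_0=0$. Hence $\mathbb E[1/S]=1/(2(T-\ell))$ if $T>\ell$, and it is infinite otherwise. By (3),

$$\nu_{\rm s}\le\big(1+(K-1)\tau^2\big)(T-\ell)_+.$$

Letting $\tau\downarrow0$ proves the first equality in (7).

*3) The best models.* The matrix $F(X)$ is linear in $DD^{\rm H}$, and $\mathbb E[DD^{\rm H}\mid\|D\|]=\|D\|^2I/r$. By the conditional Jensen inequality,

$$\mathbb E\,{\rm tr}\,F(X)^{-1}\ge\mathbb E\Big[\frac{rT}{\|D\|^2}\Big]{\rm tr}\,F(X_0)^{-1}=\frac{rT}{rT-1}\,{\rm tr}\,F(X_0)^{-1},$$

where the right side is infinite if $rT=1$. Thus $\nu_{\rm s}\le T-1/r$. Equality holds for $h(\eta)=\eta\otimes I_r$, since then $F(X)=2\|D\|^2I$. ∎

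## Appendix C: Proof of Theorem 2

### A. A Lower Bound for Every Signalling

We use the weighted van Trees argument of Gill and Levit [11]. Fix a regular model, a waveform $X$ and $\lambda>0$. Put $C(\eta)=(F(\eta,X)+\lambda I)^{-1}$, which is $C^1$ in $\eta$. Let $f$ be the joint density of $(Y,\eta)$, and define

$$s_j=\frac1f\sum_k\partial_k(C_{jk}f)=\sum_kC_{jk}\,\partial_k\log f(Y\mid\eta)+\frac1p\sum_k\partial_k(C_{jk}p).$$

Let $\hat\eta$ be the posterior mean. Since $p$ has compact support, integration by parts gives $\mathbb E[(\hat\eta_j-\eta_j)s_j]=\mathbb E\,C_{jj}$.

The two terms of $s_j$ are uncorrelated, because the first has mean zero given $\eta$. The first has second moment $\sigma^{-2}\mathbb E(CFC)_{jj}\le\sigma^{-2}\mathbb E\,C_{jj}$. The second has a finite second moment that does not depend on $\sigma$. The Cauchy–Schwarz inequality gives $\liminf\sigma^{-2}{\rm mmse}_j\ge\mathbb E\,C_{jj}$.

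For a random waveform, apply Fatou's lemma in $X$ and then let $\lambda\downarrow0$. We obtain

$$\liminf_{\sigma\to0}\sigma^{-2}{\rm mmse}(X)\ge\mathbb E\,{\rm tr}\,F(\eta,X)^{-1}. \tag{16}$$

The same bound holds coordinatewise when $F(\eta,X)$ is almost surely invertible.

### B. Proof of Part 1

For $\eta\in\Theta$, define

$$\kappa(\eta,D)=\inf_{\theta\in\Theta\setminus\{\eta\}}\frac{\|(h(\theta)-h(\eta))D\|}{\|\theta-\eta\|}.$$

The next lemma uses a covering argument familiar from probabilistic embedding theorems [12].

**Lemma 2.** *For a regular model and Gaussian $D$, condition (8) implies $\sup_{\eta\in\Theta}\mathbb E\,\kappa(\eta,D)^{-2}<\infty$.*

*Proof.* Let $\Sigma_\eta$ be the set of secants $(h(\theta)-h(\eta))/\|\theta-\eta\|$ with $\theta\in\Theta\setminus\{\eta\}$. By compactness and the injectivity of $h$ and $h'$, all secants have norm at least some $c_0>0$, uniformly in $\eta$. If $T>r$, then

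$$\mathbb E\kappa^{-2}\le c_0^{-2}\,\mathbb E\,{\rm tr}(DD^{\rm H})^{-1}=c_0^{-2}\,r/(T-r).$$

Now suppose that $2T\ge K+3$. The constants below do not depend on $\eta$ or on $t\in(0,1]$. The set $\Sigma_\eta$ lies in the image of the map

$$(a,s)\longmapsto\int_0^1h'(\eta+\tau sa)\,a\,d\tau,\qquad \|a\|=1,\quad0\le s\le{\rm diam}\,\Theta.$$

Its domain is a compact $K$-dimensional cylinder. Since $h$ is $C^2$, the map is Lipschitz uniformly in $\eta$. Thus $\Sigma_\eta$ contains a $t$-net with at most $C_1t^{-K}$ elements.

The matrix $\hat D=D/\|D\|$ is uniform on the unit sphere and independent of $\|D\|$. For a unit row vector $u$, the variable $\|u\hat D\|^2$ has the ${\rm Beta}(T,(r-1)T)$ law, or equals one if $r=1$. Every $w\in\Sigma_\eta$ has a row of norm at least $c_0/\sqrt{N_{\rm s}}$. Therefore $\mathbb P(\|w\hat D\|\le2t)\le C_2t^{2T}$.

If $\kappa(\eta,\hat D)<t$, then some net element $w$ satisfies $\|w\hat D\|\le2t$. The union bound gives

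$$\mathbb P(\kappa(\eta,\hat D)<t)\le C_1C_2\,t^{2T-K}\le C_1C_2\,t^3.$$

So $\mathbb E\,\kappa(\eta,\hat D)^{-2}$ is uniformly bounded. Finally, $\kappa(\eta,D)=\|D\|\,\kappa(\eta,\hat D)$, and $\mathbb E\|D\|^{-2}<\infty$ because $T\ge2$. ∎

Let $\hat\eta$ now be a measurable minimizer of $\|Y-h(\theta)D\|$ over $\theta\in\Theta$, and put $\Delta_\sigma=(\hat\eta-\eta)/\sigma$. Comparing with $\theta=\eta$ gives $\|(h(\hat\eta)-h(\eta))D\|\le2\sigma\|Z\|$. Hence

$$\|\Delta_\sigma\|\le2\|Z\|/\kappa(\eta,D). \tag{17}$$

By Lemma 2 and independence, the right side is square-integrable.

Almost surely, $\kappa>0$ and $p(\eta)>0$. In that case $\eta$ is interior to $\Theta$, and $F(\eta,X)\succeq2\kappa^2I$. By (17), $\hat\eta$ is also interior for small $\sigma$, so it satisfies

$$\big\langle\partial_jh(\hat\eta)D,\ \sigma Z-(h(\hat\eta)-h(\eta))D\big\rangle=0,\qquad j=1,\dots,K.$$

Divide by $\sigma$ and use the boundedness of $\Delta_\sigma$. This gives $\Delta_\sigma\to F(\eta,X)^{-1}\xi$, where $\xi_j=2\langle\partial_jh(\eta)D,Z\rangle$. Given $(\eta,X)$, the vector $\xi$ is $\mathcal N(0,F(\eta,X))$. By dominated convergence,

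$$\sigma^{-2}\,\mathbb E(\hat\eta_j-\eta_j)^2\to\mathbb E[F(\eta,X)^{-1}]_{jj}.$$

Together with the coordinatewise form of (16), this proves the equality in (9).

For $X_0$, replace $D$ by $\sqrt T I_r$. Then $\kappa\ge c_0\sqrt T$, so the same argument applies without (8). For every regular model and every $T$,

$$\lim_{\sigma\to0}\sigma^{-2}{\rm mmse}_j(X_0)=\mathbb E[F(\eta,X_0)^{-1}]_{jj}. \tag{18}$$

The inequality in (9) follows from (15) and (18).

### C. Proof of Part 2

*1) The models.* Choose a smooth function $\varphi$ with $\varphi(t)=|t|$ for $|t|\ge1$. Choose a smooth function $\psi$ that is strictly increasing on $[-1,1]$ and equals ${\rm sign}(t)$ for $|t|\ge1$. With the vectors $b_j$ of Appendix B, set

$$h(\eta)=\varphi(\eta_1)b_1+\sum_{j=2}^K\eta_jb_j+\delta\psi(\eta_1)e_r.$$

This is well defined because $K\le2r-2$. It is injective, since $\varphi$ separates any two points at which $\psi$ agrees.

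Let $z\in\mathbb R^K$ have density $q(z)\propto(1-\|z-z_0\|^2)_+^4$, where $z_0=(3,0,\dots,0)$. Let $s$ be an independent uniform sign, and put $\eta=(sz_1,z_2,\dots,z_K)$. On $\Theta$ we have $|\eta_1|\ge2$. The partial derivatives of $h$ there are $\pm b_1,b_2,\dots,b_K$, which do not depend on $\delta$. The model is regular and $F(\eta,X_0)=2TI$, so (18) gives the first claim in (10).

*2) The ambiguity.* The observation is

$$Y=Lz+\delta s\,e_rD+\sigma Z,\qquad Lz=\sum_jz_jb_jD.$$

Since $K<2T$, the map $L$ is almost surely injective. It is independent of $e_rD$. Write $e_rD=L\beta+n$ with $n\perp{\rm range}\,L$. Given $L$, the vector $\beta$ is a nondegenerate centred Gaussian vector independent of $n$, and $2\|n\|^2\sim\chi^2_d$. For $\sigma\le\delta$, the event

$$\mathcal E=\{\|\beta\|\le1/4,\ \|n\|\le\sigma/\delta\}$$

therefore has probability at least $c_1(\sigma/\delta)^d$, where $c_1>0$ depends only on $K$ and $T$.

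Fix $D\in\mathcal E$. Split $Z=Z_\parallel+Z_\perp$ along ${\rm range}\,L$ and its orthogonal complement. Then $Y=LU_1+U_2+\sigma Z_\parallel$, where

$$U_1=z+\delta s\beta,\qquad U_2=\delta sn+\sigma Z_\perp.$$

The vector $Z_\parallel$ is independent of $(s,U_1,U_2)$. So no test of $s$ based on $Y$ is better than the best test based on $(U_1,U_2)$.

Define the overlap of two densities as the integral of their minimum. The least error probability for a uniform sign is half the overlap of the two conditional densities. We bound the overlap for $U_1$ and $U_2$ separately.

- The two densities of $U_1$ are both bounded below on the ball of radius $1/4$ about $z_0$. Their overlap is at least some $c_2>0$ depending only on $K$.
- The two laws of $U_2$ are Gaussian with covariance $\sigma^2I/2$ and means $\pm\delta n$, where $\|\delta n\|\le\sigma$. Their overlap is at least $c_3=\mathbb P(|\mathcal N(0,1)|\ge\sqrt2)$.

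The vectors $U_1$ and $U_2$ are independent given $s$. Since $\min\{ab,a'b'\}\ge\min\{a,a'\}\min\{b,b'\}$ for nonnegative numbers, the joint overlap is at least $c_2c_3$.

Thus, on $\mathcal E$, any estimate of $\eta_1$ fails to have the sign $s$ with probability at least $c_2c_3/2$. Its squared error is then at least $4$. It follows that ${\rm mmse}(X)\ge2c_1c_2c_3(\sigma/\delta)^d$.

### D. Proof of Part 3

In a linear model, $F(\eta,X)=F(X)$. By (16) and (18), under any signalling,

$$\nu_{\rm mse}\le\nu_{\rm s}\quad\text{for regular linear models}. \tag{19}$$

By Theorem 1, the infimum of $\nu_{\rm mse}$ is therefore at most $(T-\ell)_+$. This settles the case $T\le\ell$. If (8) holds, Part 1 gives the matching lower bound.

In the remaining case, $\ell<T\le r$ and $2T\le K+2$. Then $\ell=(K+1)/2$, so $2T=K+2$ and $K\le2r-2$. Part 2 with $d=2$ gives $\nu_{\rm mse}\le K\delta^2/(2c)$, which tends to zero with $\delta$. ∎

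## Appendix D: Proof of Proposition 2

Since $\ell<r$, we have $\ell=(K+1)/2$. The covariance constraint implies that $X=AD$ almost surely, where $D=A^\dagger X$ and $\mathbb E\|D\|^2=rT$. Here $D$ need not be Gaussian.

Identify $\mathbb C^r$ with $\mathbb R^{2r}$, and let $W$ be the matrix of the quadratic form $u\mapsto\|uD\|^2$. Then ${\rm rank}\,W\le2T$ and $\mathbb E\,{\rm tr}\,W=2rT$. Each real $2r\times K$ matrix $Q$ with orthonormal columns defines a linear model $h(\eta)=Q\eta$ with one antenna. Give it a regular prior. By (3),

$$\nu_{\rm s}=K\big/\mathbb E_X\,{\rm tr}(Q^{\rm T}WQ)^{-1}. \tag{20}$$

Let $Q$ be uniformly distributed, and put $\Psi(W)=\mathbb E_Q\,{\rm tr}(Q^{\rm T}WQ)^{-1}$. This extended-valued function is convex, invariant under orthogonal conjugation, and homogeneous of degree $-1$. Diagonalize $W$ with its nonzero eigenvalues among the first $2T$ positions, and average over permutations of those positions. With $\Pi$ the projection onto the first $2T$ coordinates, convexity gives

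$$\Psi(W)\ge\frac{2T}{{\rm tr}\,W}\,\Psi(\Pi).$$

By Jensen's inequality, $\mathbb E_X\Psi(W)\ge\Psi(\Pi)/r$.

To evaluate $\Psi(\Pi)$, write $Q=\Gamma(\Gamma^{\rm T}\Gamma)^{-1/2}$, where $\Gamma$ has i.i.d. real standard normal entries. The matrices $W_1=\Gamma^{\rm T}\Pi\Gamma$ and $W_2=\Gamma^{\rm T}(I-\Pi)\Gamma$ are independent real Wishart matrices, with $2T$ and $2r-2T$ samples respectively. Therefore

$$\Psi(\Pi)=\mathbb E\,{\rm tr}\big(W_1^{-1}(W_1+W_2)\big)=K+\frac{K(2r-2T)}{2T-K-1}=K\,\frac{r-\ell}{T-\ell}.$$

By Tonelli's theorem, some fixed $Q$ satisfies

$$\mathbb E_X\,{\rm tr}(Q^{\rm T}WQ)^{-1}\ge\frac{K(r-\ell)}{r(T-\ell)}.$$

Combining this with (19) and (20) proves (11). ∎
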